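\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Smoothed Gaussian Mixtures with Full Covariances]
{Learning Smoothed Gaussian Mixtures with Full Covariances and Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
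We study Gaussian mixture models whose components have different, non-diagonal
covariance matrices, when the number $r$ of components is much larger than the
dimension $d$. In place of the generating polynomials used for diagonal models,
we compute differential operators that annihilate the moment generating
function. We prove that the resulting algorithm learns smoothed mixtures with
bounded parameters, for all large $d$ and all $r\le 2^{d^{1/10}}$. For
perturbations of size $d^{-O(1)}$, its sample size and running time are
polynomial in $d$, $r$ and the inverses of the accuracy, the failure probability
and the smallest weight. It suffices to perturb only the means, or only the
off-diagonal covariance entries. The previous polynomial time smoothed guarantee
for general means and covariances required $r=O(\sqrt d)$. From exact moments up
to order $m$, for a fixed multiple $m$ of $20$, the method recovers generic
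mixtures with $\Omega(d^{3m/40})$ components.
\end{abstract}

\maketitle

\section{Introduction}

Let $Z\in\re^d$ be a random vector that, with probability $\omega_i>0$, is drawn
from the Gaussian distribution with mean $\mu_i$ and covariance matrix
$\Sigma_i\succeq0$, for $i=1,\ldots,r$. The moment generating function of this
Gaussian mixture is
\begin{equation}\label{eq:mgf}
f(t)\coloneqq\E\,e^{t^TZ}=\sum_{i=1}^r\omega_ie^{q_i(t)},\qquad
q_i(t)\coloneqq\mu_i^Tt+\tfrac12\,t^T\Sigma_it .
\end{equation}
The learning problem asks for the parameters $\omega_i,\mu_i,\Sigma_i$, given
independent samples of $Z$. In the worst case it needs a number of samples that
is exponential in $r$ \cite{MV}. One therefore looks for algorithms that succeed
for generic parameters, or for \emph{smoothed} parameters, which are arbitrary
ones after a small random perturbation.

When all $\Sigma_i$ are diagonal, the moment tensor $M_m=\E[Z^{\otimes m}]$
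satisfies
\begin{equation}\label{eq:diag}
(M_m)_{j_1\ldots j_m}=\Big(\sum_{i=1}^r\omega_i\mu_i^{\otimes m}\Big)_{j_1\ldots j_m}
\quad\text{for distinct } j_1,\ldots,j_m .
\end{equation}
Guo, Nie and Yang \cite{GNY24} decompose this incomplete tensor by generating
polynomials. They recover generic diagonal mixtures with a number of components
of order $d^{\lfloor (m-1)/2\rfloor}$, and they close by asking how such methods
can treat non-diagonal covariances. For those, \eqref{eq:diag} fails. Every
moment of order at least two depends on the $\Sigma_i$, and no low rank tensor
is available.

This paper answers that question by changing the class of equations. A
generating polynomial can be read as a differential operator with constant
coefficients that annihilates $\sum_i\omega_ie^{\mu_i^Tt}$ up to a given order.
The function $e^{q_i}$ satisfies instead the equation
\[
\sum_j t_j\frac{\partial}{\partial t_j}\,e^{q_i(t)}
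=(\mu_i^Tt+t^T\Sigma_it)\,e^{q_i(t)},
\]
whose coefficients are polynomials. We allow coefficients that are polynomials
in a small subset of the variables, and we call the annihilators of this type
\emph{generating operators}. They are obtained from the moments by solving a
linear system. For generic or smoothed parameters and a large enough moment
order, their common solutions are exactly the linear combinations of the
$e^{q_i}$. One eigenvalue decomposition then separates the components.

\subsection*{Related Work}
Arbitrary Gaussian mixtures can be learned in polynomial time when $r$ is fixed
\cite{BS,MV}. Statistical query algorithms need complexity $d^{\Omega(r)}$ in
the worst case \cite{DKS}, and the exponent in the recent density estimator of
\cite{PSD} is also polynomial in $r$.

Polynomial dependence on $r$ is known for restricted covariances. Hsu and Kakade
\cite{HK} treat spherical components with linearly independent means. Anderson
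et al.\ \cite{ABGRV} treat a known common covariance, and Bhaskara et al.\
\cite{BCMV} treat unknown diagonal covariances. Both allow $r$ to be any fixed
power of $d$ when the means are smoothed. Generating polynomials were introduced
by Nie \cite{Nie} and applied to diagonal mixtures in \cite{GNY22,GNY24}.

For general means and covariances, Ge, Huang and Kakade \cite{GHK} gave a
polynomial time algorithm for smoothed mixtures with $r=O(\sqrt d)$. The later
progress that we know of concerns mixtures with zero means, whose moments are
sums of powers of quadratic forms. Garg, Kayal and Saha \cite{GKS} recover
polynomially many non-degenerate zero-mean components from exact moments. They
present this as a step towards a polynomial time algorithm for general
covariances and $r\le\mathrm{poly}(d)$ \cite[Section~1.3]{GKS}. Bafna, Hsieh,
Kothari and Xu \cite{BHKX} decompose about $d$ generic terms at order six, and
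about $d^{m/15}$ terms at high order $m$. Their algorithm tolerates inverse
polynomial noise for random quadratic forms. Smoothed singular value bounds for
matrices arising in that algorithm are given in \cite{BESV}, and a noise
tolerant form of the framework of \cite{GKS} is developed in \cite{CGKMS}.

We borrow three ideas. Differentiating in many variables and then restricting to
a few is the method of affine projections of partial derivatives from
\cite{GKS}. Separating one perturbed rank-one tensor from a fixed subspace is
the basic step of the smoothed analyses in \cite{BCMV,ADMPSV}. Diagonalizing a
random combination of commuting matrices is done as in \cite{Nie,GNY24}.

\subsection*{Contributions}
The main result is Theorem~\ref{thm:main}. Let $d$ be sufficiently large, let
$r\le2^{d^{1/10}}$, and let $\ell=\max\{1,\lceil\log r/\log d\rceil\}$. In each
component, perturb the entries of the mean, or the off-diagonal entries of the
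covariance, by independent noise of density at most $1/\rho$. Assume that the
resulting means and covariances have entries in $[-1,1]$ and that the weights
are at least $\omega$. For all perturbations outside a set of probability
$2^{-d^{1/10}}$, we recover all parameters within $\eps$, with probability
$1-\delta$, using
\[
\Big(\frac{(d/\rho)^{\ell}}{\omega\,\eps\,\delta}\Big)^{O(1)}
\]
samples and operations. Since $d^\ell\le dr$, this is polynomial in $d$ and $r$
when $\rho\ge d^{-O(1)}$, with an exponent that does not depend on $r$. In
particular, the goal described in \cite{GKS} is reached. When the means are
perturbed, the covariances need no genericity. They can be any bounded positive
semidefinite matrices fixed beforehand, so the diagonal assumption of
\cite{BCMV} is removed. When the covariances are perturbed, the means may all be
zero.

For exact moments, Theorem~\ref{thm:generic} gives explicit bounds on the number
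of generic components that can be recovered. It is $\Omega(d^{3m/40})$ when the
order $m$ is a fixed multiple of $20$.

Two features of the proof lead to the smoothed guarantee. First, the algorithm
never computes a span of partial derivatives, which can be badly conditioned for
arbitrary covariances. It needs only the existence of a few generating operators
of bounded norm. Second, conjugating a differential operator by $e^{q_i}$ turns
the independence of large correlated blocks of vectors into a statement about
one random vector and one fixed subspace.

Section~\ref{sc:pre} fixes the notation. Section~\ref{sc:exact} introduces
generating operators and treats exact moments. Section~\ref{sc:approx} bounds
the error for approximate moments. Section~\ref{sc:gmm} analyzes smoothed
mixtures and proves the main result.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
We write $[r]=\{1,\ldots,r\}$, use the usual multi-index notation, and let
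$\delta_{ij}$ be the Kronecker symbol. The space of real polynomials in $t$ of
degree at most $k$ is $\re[t]_k$. The part of degree at most $k$ of a power
series $v$ is $[v]_k$. A linear functional on $\re[t]_k$ is applied to a power
series by truncating first. The norm $\|\cdot\|$ is the Euclidean norm of a
coefficient vector, or the Frobenius norm of a linear map in monomial bases. The
norm $\|\cdot\|_1$ is the sum of the absolute values of the coefficients, and it
is submultiplicative. \emph{Generic} means outside a set of Lebesgue measure
zero.

A mixture is \emph{bounded} if all entries of all $\mu_i$ and $\Sigma_i$ lie in
$[-1,1]$. For $d\ge2$ this gives $\|q_i\|_1\le d^2$. If $q(0)=0$ and
$\|q\|_1\le d^2$, then
\begin{equation}\label{eq:expnorm}
\big\|[e^{\pm q}]_k\big\|_1\le\sum_{j=0}^k\frac{d^{2j}}{j!}\le3d^{2k}.
\end{equation}

Fix integers $1\le u<d$, $a\ge2$ and $b\ge2a$, and put $m\coloneqq a+b$. Split
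the variables as $t=(x,y)$ with $x\in\re^{d-u}$ and $y\in\re^u$. Let $\cA$ be
the algebra of power series in $y$ modulo all terms of degree greater than $b$,
identified with $\re[y]_b$. Let
\[
\cT\coloneqq\Big\{G=\sum_{|\alpha|\le a}x^\alpha G_\alpha(y):\ G_\alpha\in\cA\Big\}.
\]
Denote by $F$ and $F_i$ the truncations of $f$ and $e^{q_i}$ to $\cT$, so that
\begin{equation}\label{eq:F}
F=\omega_1F_1+\cdots+\omega_rF_r .
\end{equation}
For a monomial $t^\nu\in\cT$, its coefficient in $F$ is $\E[Z^\nu]/\nu!$. Thus
$F$ lists some of the moments of order at most $m$. Each $F_i$ has constant term
$1$, and
\begin{equation}\label{eq:read}
\mu_i=\nabla F_i(0),\qquad \Sigma_i=\nabla^2F_i(0)-\mu_i\mu_i^T .
\end{equation}

Let $B_i$ be the block of $\Sigma_i$ with rows labelled by $x$ and columns
labelled by $y$. Then
\[
e^{q_i(x,y)}=h_i(x)\,e^{x^TB_iy}\,g_i(y),\qquad
h_i\coloneqq e^{q_i(x,0)},\quad g_i\coloneqq e^{q_i(0,y)} .
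\]
We also write $g_i$ for the class of this series in $\cA$, where it is
invertible. For a linear functional $\varphi$ on $\re[x]_a$ and $G\in\cT$, put
$\varphi[G]\coloneqq\sum_\alpha\varphi(x^\alpha)G_\alpha\in\cA$. Expanding
$e^{x^TB_iy}$ gives
\begin{equation}\label{eq:phiF}
\varphi[F_i]=\Big(\sum_{|\beta|\le a}
\varphi\big(h_i\cdot(B_i^Tx)^\beta\big)\frac{y^\beta}{\beta!}\Big)\,g_i .
\end{equation}
In particular, if $p_{i,\alpha}\in\re[y]_a$ is the coefficient of $x^\alpha$ in
$h_i(x)e^{x^TB_iy}$, then
\begin{equation}\label{eq:palpha}
(F_i)_\alpha=p_{i,\alpha}\,g_i,\qquad (F_i)_0=g_i .
\end{equation}

The Euler operator $\vartheta\coloneqq\sum_{j=1}^uy_j\,\partial/\partial y_j$
multiplies $y^\beta$ by $|\beta|$. It is a derivation of $\cA$. With
$\Gamma\coloneqq\{\gamma\in\mathbb N^u:1\le|\gamma|\le2\}$, we have
\begin{equation}\label{eq:euler}
\vartheta g_i=\theta_ig_i,\qquad
\theta_i\coloneqq\vartheta q_i(0,y)=\sum_{\gamma\in\Gamma}\theta_{i,\gamma}\,y^\gamma .
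\end{equation}
This equation determines $g_i$ up to a scalar, in a stable way.

\begin{lemma}\label{lem:euler}
For every $v\in\cA$, with all norms taken in $\cA$,
\[
\|v-v(0)g_i\|_1\le\|g_i\|_1\,\|g_i^{-1}\|_1\,\|(\vartheta-\theta_i)v\|_1 .
\]
\end{lemma}

\begin{proof}
Let $w=g_i^{-1}v$. Then $w(0)=v(0)$ and
$\vartheta w=g_i^{-1}(\vartheta-\theta_i)v$. The operator $\vartheta$ multiplies
each nonconstant monomial by a positive integer, so
$\|w-w(0)\|_1\le\|\vartheta w\|_1$. Now multiply $w-w(0)$ by $g_i$.
\end{proof}

\section{Generating Operators and Moment Decompositions}\label{sc:exact}

In this section $F$ is known exactly, and we compute the decomposition
\eqref{eq:F}. Consider the operators $D:\cT\to\cA$ of the form
\begin{equation}\label{eq:D}
DG=\sum_{|\alpha|\le a}\big(s_\alpha\,G_\alpha+c_\alpha\,\vartheta G_\alpha\big),
\qquad s_\alpha\in\re[y]_a,\quad c_\alpha\in\re .
\end{equation}
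We identify $D$ with the vector of its coefficients, and call it a
\emph{generating operator} for $G$ if $DG=0$. Let $A[G]$ be the matrix of the
map $D\mapsto DG$. Its columns are the coefficient vectors of
$y^\gamma G_\alpha$ and $\vartheta G_\alpha$ for $|\alpha|,|\gamma|\le a$. It
depends linearly on $G$, and its null space is the space of generating operators
for $G$.

\begin{definition}\label{def:sep}
The mixture is \emph{regular} if for each $i\in[r]$ there are a linear
functional $\varphi_i$ on $\re[x]_a$ and a linear map
$\Lambda_i:\cA\to\re[y]_{2a}$ such that, for all $j\in[r]$,
\begin{align}
\varphi_i[F_j]&=\delta_{ij}\,g_i,\label{eq:condA}\\
\Lambda_i(p\,g_j)&=\delta_{ij}\,p\qquad\text{for all }p\in\re[y]_{2a}.\label{eq:condB}
\end{align}
It is \emph{$K$-regular}, for $K\ge1$, if these can be chosen with
$\|\varphi_i\|\le K$ and $\|\Lambda_i\|\le K$.
\end{definition}

The maps $\Lambda_i$ exist exactly when the elements $y^\gamma g_j$, for
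$|\gamma|\le2a$ and $j\in[r]$, are linearly independent in $\cA$. Condition
\eqref{eq:condA} has a probabilistic meaning. Weighting the samples by a
suitable polynomial in the first $d-u$ coordinates isolates the $i$th component
on the last $u$ coordinates. The $\varphi_i$ and $\Lambda_i$ appear only in the
proofs, and the algorithms do not need them.

Let $\cS\coloneqq\spn\{F_1,\ldots,F_r\}$. For a regular mixture,
\begin{equation}\label{eq:coef}
G=c_1F_1+\cdots+c_rF_r\quad\Longrightarrow\quad c_i=\Lambda_i(G_0),
\end{equation}
so $\dim\cS=r$.

\begin{theorem}\label{thm:span}
Suppose that the mixture is regular. Then $G\in\cT$ lies in $\cS$ if and only if
every generating operator for $F$ is a generating operator for $G$.
\end{theorem}

\begin{proof}
Let $D$ be as in \eqref{eq:D}. By \eqref{eq:palpha}, \eqref{eq:euler} and
$a+2\le2a$, we have $DF_j\in\re[y]_{2a}\,g_j$ for every $j$. Define
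$X_i:\cA\to\cA$ by $X_iv\coloneqq\omega_i^{-1}\Lambda_i(v)\,g_i$. Then
\eqref{eq:F} and \eqref{eq:condB} give $X_i(DF)=DF_i$, that is,
\begin{equation}\label{eq:X}
X_i\,A[F]=A[F_i].
\end{equation}
Hence a generating operator for $F$ annihilates every element of $\cS$.

For the converse, define
\begin{equation}\label{eq:R}
R_iG\coloneqq(\vartheta-\theta_i)\,\varphi_i[G],\qquad
R'_\alpha G\coloneqq G_\alpha-\sum_{i=1}^rp_{i,\alpha}\,\varphi_i[G],
\end{equation}
for $i\in[r]$ and $|\alpha|\le a$. These operators have the form \eqref{eq:D}.
They annihilate every $F_j$ by \eqref{eq:condA}, \eqref{eq:palpha} and
\eqref{eq:euler}, so they are generating operators for $F$. For any $G\in\cT$,
let $c_i$ be the constant term of $\varphi_i[G]$. Then
\begin{equation}\label{eq:resid}
\Big(G-\sum_{i=1}^rc_iF_i\Big)_\alpha
=R'_\alpha G+\sum_{i=1}^rp_{i,\alpha}\big(\varphi_i[G]-c_ig_i\big).
\end{equation}
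If $R_iG=0$, then $\varphi_i[G]=c_ig_i$ by Lemma~\ref{lem:euler}. So if all the
operators \eqref{eq:R} annihilate $G$, then $G=\sum_ic_iF_i$.
\end{proof}

Next we find the $F_i$ inside $\cS$. Let $E_1,\ldots,E_r$ be a basis of $\cS$,
and let $V$ be the invertible matrix with $F_i=\sum_kV_{ki}E_k$. Consider the
linear system
\begin{equation}\label{eq:N}
\sum_{\gamma\in\Gamma}\sum_{l=1}^r(N_\gamma)_{lk}\,y^\gamma(E_l)_0
=\vartheta(E_k)_0,\qquad k\in[r],
\end{equation}
in the unknown matrices $N_\gamma\in\re^{r\times r}$. Its coefficient matrix $H$
has the columns $y^\gamma(E_l)_0$. For vectors $z_\gamma\in\re^r$,
\begin{equation}\label{eq:H}
H\,(z_\gamma)_{\gamma\in\Gamma}
=\sum_{i=1}^r\Big(\sum_{\gamma\in\Gamma}(V^{-1}z_\gamma)_i\,y^\gamma\Big)g_i .
\end{equation}
So $H$ has full column rank by \eqref{eq:condB}. By \eqref{eq:euler}, the unique
solution of \eqref{eq:N} is
\begin{equation}\label{eq:Ndiag}
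N_\gamma=V\diag(\theta_{1,\gamma},\ldots,\theta_{r,\gamma})\,V^{-1}.
\end{equation}

\begin{alg}\label{alg:exact}
(Decomposition of exact moments.)
\begin{itemize}
\item[Input:] The integers $u,a,b$ and the moment polynomial $F\in\cT$.
\item[Step~1.] Compute the null space of $A[F]$. Then compute a basis
$E_1,\ldots,E_r$ of the space of all $G\in\cT$ with $DG=0$ for every $D$ in this
null space.
\item[Step~2.] Solve \eqref{eq:N}. For a generic $\xi\in\re^\Gamma$, compute
eigenvectors $v_1,\ldots,v_r$ of $N(\xi)\coloneqq\sum_\gamma\xi_\gamma N_\gamma$.
\item[Step~3.] Let $F_i$ be $\sum_k(v_i)_kE_k$ divided by its constant term. Get
$\mu_i,\Sigma_i$ from \eqref{eq:read}, and get the $\omega_i$ by solving
\eqref{eq:F}.
\item[Output:] The parameters $(\omega_i,\mu_i,\Sigma_i)$, $i\in[r]$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:exact}
For a regular mixture and generic $\xi$, Algorithm~\ref{alg:exact} returns the
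parameters of the mixture, up to a permutation of the components.
\end{theorem}

\begin{proof}
Step~1 gives a basis of $\cS$ by Theorem~\ref{thm:span}. The $g_i$ are linearly
independent, so the $\theta_i$ are distinct by Lemma~\ref{lem:euler}. By
\eqref{eq:Ndiag}, the matrix $N(\xi)$ has distinct eigenvalues for generic
$\xi$, and its eigenvectors are multiples of the columns of $V$. Step~3
therefore returns the $F_i$. They are linearly independent, so \eqref{eq:F}
determines the weights.
\end{proof}

We now estimate how many components a regular mixture can have.

\begin{lemma}\label{lem:generic}
Let $k$ be a positive even integer, and let $W\subseteq\re[t_1,\ldots,t_n]_k$ be
a subspace with $\dim W<\binom{n+k-1}{k}$. Fix a polynomial $q$ with $q(0)=0$.
Then $[e^{q+q'}]_k\notin W$ for a generic linear form $q'$, and also for a
generic quadratic form $q'$.
\end{lemma}

\begin{proof}
The condition $[e^{q+q'}]_k\in W$ is a system of polynomial equations in $q'$.
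If it holds on a set of positive measure, then it holds for all $q'$. Apply the
linear map that multiplies by $e^{-q}$ and keeps the homogeneous part of degree
$k$. The image of $W$ contains all $(q')^k$ in the linear case, and all
$(q')^{k/2}$ in the quadratic case. In both cases it contains the $k$th power of
every linear form. These powers span a space of dimension $\binom{n+k-1}{k}$, a
contradiction.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $2u<d$, and let $a$ and $b_0\coloneqq b-2a$ be positive even integers.
Suppose that
\begin{equation}\label{eq:count}
\begin{aligned}
(r-1)\binom{u+a}{a}&<\binom{d-2u+a-1}{a},\\
(r-1)\binom{u+4a}{4a}&<\binom{u+b_0-1}{b_0}.
\end{aligned}
\end{equation}
Then the mixture is regular, and so is recovered by Algorithm~\ref{alg:exact},
in each of the following cases:
\begin{itemize}
\item[(i)] the covariances are fixed arbitrarily and the means are generic;
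\item[(ii)] the means are fixed arbitrarily and the covariances are generic.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $i$, all components other than the $i$th, and the block $B_i$. The linear
parts of $q_i(x,0)$ and $q_i(0,y)$ remain free in case (i), and their quadratic
parts remain free in case (ii). We establish two properties for generic values
of these free parts. By Fubini's theorem, they then hold generically for all $i$
at once.

First restrict $x$ to the subspace $\{x:B_i^Tx=0\}$, whose dimension is at least
$d-2u$. Let $W$ be spanned by the restrictions of $[h_j\cdot(B_j^Tx)^\beta]_a$,
for $j\ne i$ and $|\beta|\le a$. By Lemma~\ref{lem:generic} and the first
inequality in \eqref{eq:count}, the restriction of $[h_i]_a$ generically lies
outside $W$. Take a functional that vanishes on $W$ and equals $1$ on this
restriction, and let $\varphi_i$ be its composition with the restriction map.
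Then $\varphi_i$ also vanishes on $h_i\cdot(B_i^Tx)^\beta$ for $\beta\ne0$. By
\eqref{eq:phiF}, it satisfies \eqref{eq:condA}.

Second, Lemma~\ref{lem:generic} and the second inequality in \eqref{eq:count}
show that generically
\begin{equation}\label{eq:out}
[g_i]_{b_0}\notin\spn\big\{[y^\gamma g_j]_{b_0}:\ j\ne i,\ |\gamma|\le4a\big\}.
\end{equation}
It remains to deduce \eqref{eq:condB}. Suppose that $\sum_jp_jg_j=0$ in $\cA$,
with $p_j\in\re[y]_{2a}$ and some $p_i\ne0$. Let $y^\gamma$ be a monomial of top
degree in $p_i$. Apply the operator
$v\mapsto g_i\,\partial^\gamma(g_i^{-1}v)$ to the power series $\sum_jp_jg_j$.
The operator has order at most $2a$, so the result has no terms of degree at
most $b_0$. The term $p_ig_i$ becomes a nonzero constant times $g_i$. For
$j\ne i$, the series $g_i^{-1}g_j$ is the exponential of a polynomial of degree
at most two, so $p_jg_j$ is mapped into $\re[y]_{4a}\,g_j$. This contradicts
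\eqref{eq:out}.
\end{proof}

\begin{remark}
Let $m$ be a fixed multiple of $20$. Take $a=m/10$, $b_0=7a$ and
$u=\lfloor d^{1/4}\rfloor$. For large $d$, both inequalities in \eqref{eq:count}
hold when
\[
r\le c_m\,d^{3a/4}=c_m\,d^{3m/40},
\]
where $c_m>0$ depends only on $m$. The exponent is slightly larger than the
$m/15$ obtained in \cite{BHKX} for zero means. Theorem~\ref{thm:generic} does
not improve on \cite{GHK,BHKX} at order six. If the covariances are known to be
diagonal, then \cite{GNY24} allows more components at the same order.
\end{remark}

\section{Moment Approximations and Error Analysis}\label{sc:approx}

Suppose now that we are given $\widehat F\in\cT$ and $\eta>0$ with
$\|\widehat F-F\|\le\eta$. The matrix $A[F]$ may have very small nonzero
singular values, because nothing is assumed about the blocks $B_i$. We therefore
avoid computing its null space. Define instead
\begin{equation}\label{eq:Q}
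Q(G)\coloneqq\min_X\Big(\big\|A[G]-XA[\widehat F]\big\|^2+\eta^2\|X\|^2\Big),
\qquad G\in\cT,
\end{equation}
where $X$ ranges over the linear maps $\cA\to\cA$. Solving this least squares
problem shows that $Q$ is the positive semidefinite quadratic form
\[
Q(G)=\eta^2\tr\Big(A[G]\big(A[\widehat F]^TA[\widehat F]+\eta^2I\big)^{-1}A[G]^T\Big).
\]

\begin{alg}\label{alg:approx}
(Decomposition of approximate moments.)
\begin{itemize}
\item[Input:] The integers $r,u,a,b$, the polynomial $\widehat F\in\cT$, and
$\eta>0$.
\item[Step~1.] Compute orthonormal eigenvectors
$\widehat E_1,\ldots,\widehat E_r$ for the $r$ smallest eigenvalues of $Q$.
\item[Step~2.] Let the $\widehat N_\gamma$ be the least squares solution of
\eqref{eq:N}, with $\widehat E_k$ in place of $E_k$. Draw $\xi$ uniformly from
$[-1,1]^\Gamma$. Compute eigenvectors $\hat v_1,\ldots,\hat v_r$ of
$\widehat N(\xi)\coloneqq\sum_\gamma\xi_\gamma\widehat N_\gamma$.
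\item[Step~3.] Let $\widehat F_i$ be $\sum_k(\hat v_i)_k\widehat E_k$ divided by
its constant term. Get $\hat\mu_i,\widehat\Sigma_i$ from $\widehat F_i$ as in
\eqref{eq:read}. Choose the $\hat\omega_i$ to minimize
$\|\widehat F-\sum_i\hat\omega_i\widehat F_i\|$.
\item[Output:] The estimates $(\hat\omega_i,\hat\mu_i,\widehat\Sigma_i)$,
$i\in[r]$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:error}
There is an absolute constant $C$ with the following property. Suppose that the
mixture is bounded and $K$-regular, and that all $\omega_i\ge\omega>0$. Put
$L\coloneqq Krd^m/\omega$. Let $0<\delta<1$ and $\eta>0$ satisfy
$\|\widehat F-F\|\le\eta\le\delta L^{-C}$. Then, with probability at least
$1-\delta$ over $\xi$, the output of Algorithm~\ref{alg:approx} satisfies
\[
|\hat\omega_i-\omega_i|+\|\hat\mu_i-\mu_i\|+\|\widehat\Sigma_i-\Sigma_i\|
\le L^C\eta/\delta\qquad(i\in[r]),
\]
up to a permutation of the components.
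\end{theorem}

\begin{proof}
Write $s\lesssim s'$ if $s\le L^{C'}s'$ for an absolute constant $C'$. The proof
uses a bounded number of such estimates, and $C$ is chosen after all of them.
Every space below has dimension $\lesssim1$, so the $1$-norm, the Euclidean norm
and the maximum norm are interchangeable. By \eqref{eq:expnorm}, the norms of
$F_i$, $g_i^{\pm1}$, $p_{i,\alpha}$ and $\theta_i$ are $\lesssim1$. Hence so are
the norms of the maps $X_i$ in \eqref{eq:X} and of the coefficient vectors of
the operators \eqref{eq:R}. We also have $\|A[G]\|\lesssim\|G\|$, and
\eqref{eq:coef} gives
\begin{equation}\label{eq:indep}
\|c\|\lesssim\|c_1F_1+\cdots+c_rF_r\|\qquad\text{for all }c\in\re^r .
\end{equation}

\emph{The subspace.} Let $G=\sum_ic_iF_i$ and take $X=\sum_ic_iX_i$ in
\eqref{eq:Q}. By \eqref{eq:X}, $A[G]-XA[\widehat F]=XA[F-\widehat F]$. By
\eqref{eq:indep}, $\|X\|\lesssim\|G\|$. Therefore
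\begin{equation}\label{eq:upper}
Q(G)^{1/2}\lesssim\eta\,\|G\|\qquad\text{for all }G\in\cS .
\end{equation}
Now let $G\in\cT$ be arbitrary, and let $X$ attain the minimum in \eqref{eq:Q}.
If $D$ is one of the operators \eqref{eq:R}, then $A[F]D=0$, so
\[
DG=A[G]D=\big(A[G]-XA[\widehat F]\big)D+XA[\widehat F-F]D .
\]
The first term has norm $\lesssim Q(G)^{1/2}$. The second has norm
$\lesssim\eta\|X\|\le Q(G)^{1/2}$. Inserting this bound on $\|DG\|$ in
Lemma~\ref{lem:euler} and \eqref{eq:resid}, we get
\begin{equation}\label{eq:lower}
\dist(G,\cS)\lesssim Q(G)^{1/2}\qquad\text{for all }G\in\cT .
\end{equation}
By \eqref{eq:upper} and the Courant--Fischer theorem, the $r$ smallest
eigenvalues of $Q$ are $\lesssim\eta^2$. Let $E_k$ be the orthogonal projection
of $\widehat E_k$ onto $\cS$. Then $\|\widehat E_k-E_k\|\lesssim\eta$ by
\eqref{eq:lower}. For $C$ large, the matrix $(E_1,\ldots,E_r)$ has all singular
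values in $[1/2,1]$, and its columns are a basis of $\cS$.

\emph{The commuting matrices.} Define $V$, $H$ and $N_\gamma$ from this basis,
as in Section~\ref{sc:exact}. We have $\|V\|\lesssim1$, and
$\|V^{-1}\|\lesssim1$ by \eqref{eq:indep}. Hence $\|N_\gamma\|\lesssim1$.
Applying the $\Lambda_i$ to \eqref{eq:H} shows that $\|z\|\lesssim\|Hz\|$ for
all $z$. For a fixed $k$, write \eqref{eq:N} as $Hz=w$, and let
$\widehat H,\hat w$ be the corresponding data in Step~2. They differ from $H,w$
by $\lesssim\eta$. For $C$ large, $\widehat H$ has full column rank, and its
pseudoinverse satisfies $\|\widehat H^+\|\lesssim1$. The least squares solution
$\hat z$ obeys
\begin{equation}\label{eq:ls}
\hat z-z=\widehat H^+\big((\hat w-w)-(\widehat H-H)z\big).
\end{equation}
It follows that $\|\widehat N(\xi)-N(\xi)\|\lesssim\eta$.

\emph{The eigenvalue gap.} For $i\ne j$ we have $\Lambda_j(g_j-g_i)=1$ and
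$(\vartheta-\theta_i)g_j=(\theta_j-\theta_i)g_j$. Lemma~\ref{lem:euler} gives
\[
1\lesssim\|g_j-g_i\|\lesssim\max_\gamma|\theta_{j,\gamma}-\theta_{i,\gamma}|.
\]
The eigenvalues of $N(\xi)$ are $\lambda_i=\sum_\gamma\xi_\gamma\theta_{i,\gamma}$.
Conditioning on all but one entry of $\xi$ shows that
$\Pr(|\lambda_i-\lambda_j|<\Delta)\lesssim\Delta$ for every $\Delta>0$. By a
union bound, there is $\Delta\gtrsim\delta$ such that, with probability at least
$1-\delta$, all gaps between the $\lambda_i$ are at least $\Delta$. Assume that
this happens.

\emph{The components.} Write
$V^{-1}\widehat N(\xi)V=\diag(\lambda_1,\ldots,\lambda_r)+P$, and let
$\tau\lesssim\eta$ be the largest absolute row sum of $P$. For $C$ large,
$\tau<\Delta/4$. By Gershgorin's theorem, this matrix has exactly one eigenvalue
$\hat\lambda_i$ within $\tau$ of each $\lambda_i$. That eigenvalue is real,
because the matrix is real. Let $w$ be a corresponding eigenvector of maximum
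norm $1$. For $j\ne i$,
\[
\tfrac12\Delta\,|w_j|\le|(\hat\lambda_i-\lambda_j)w_j|=|(Pw)_j|\le\tau .
\]
So $|w_j|\le2\tau/\Delta<1$, and we may take $w_i=1$. After relabelling,
$\hat v_i$ is a multiple of $Vw$, and
$\|\sum_k(Vw)_k\widehat E_k-F_i\|\lesssim\eta/\delta$. The constant term of
$F_i$ is $1$, so for $C$ large the normalization in Step~3 gives
$\|\widehat F_i-F_i\|\lesssim\eta/\delta$. The bounds for $\hat\mu_i$ and
$\widehat\Sigma_i$ follow from \eqref{eq:read}. The bound for $\hat\omega_i$
follows from \eqref{eq:indep} and the identity \eqref{eq:ls}, applied to the
system \eqref{eq:F}.
\end{proof}

\begin{remark}\label{rem:cost}
We count arithmetic operations on real numbers. All matrices in
Algorithm~\ref{alg:approx} have size $d^{O(m)}$. The proof is unchanged if the
unit eigenvectors in Steps~1 and~2 are computed only to accuracy $\eta$. Thus
the algorithm needs a number of operations that is polynomial in $d^m$ and
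$1/\eta$.
\end{remark}

\section{Learning General Gaussian Mixtures}\label{sc:gmm}

We now show that smoothed mixtures are $K$-regular with $K=(d/\rho)^{O(m)}$.
Denote by $\sigma_i$ the vector of entries of $\Sigma_i$ strictly above the
diagonal.

\begin{definition}\label{def:smooth}
Let $0<\rho\le1$. Independent random pairs
$(\mu_1,\sigma_1),\ldots,(\mu_r,\sigma_r)$ are \emph{$\rho$-smoothed} if each of
them satisfies at least one of the following:
\begin{itemize}
\item[(i)] given $\sigma_i$, the entries of $\mu_i$ are independent, with
densities at most $1/\rho$;
\item[(ii)] given $\mu_i$, the entries of $\sigma_i$ are independent, with
densities at most $1/\rho$.
\end{itemize}
A \emph{completion} is any bounded Gaussian mixture with these means and these
off-diagonal covariance entries.
\end{definition}

For example, one may start from arbitrary parameters and add independent
$\mathcal N(0,\rho^2)$ noise, or uniform noise on $[-\rho,\rho]$, to the entries
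of $\mu_i$, of $\sigma_i$, or of both. Gaussian noise on both is the
perturbation used in \cite{GHK}. The weights and the diagonal entries of a
completion may be chosen after the noise is seen. This freedom comes from the
fact behind \eqref{eq:diag}: moments with distinct labels do not involve the
diagonal entries.

To use this fact, for $I\subseteq[d]$ we work in the algebra
\[
\cB_I\coloneqq\re[t_j:j\in I]\big/(t_j^2:j\in I),
\]
which has the square-free monomials as a basis.

\begin{lemma}\label{lem:smooth}
Let $k\ge2$ be even, let $n>s\ge0$ and $J\ge1$ be integers, and let
$I\subseteq[d]$ have at least $knJ$ elements. Let $q\in\cB_I$ be the sum of a
linear and a quadratic form. Suppose that one of these two forms is fixed, and
that the coefficients of the other are independent with densities at most
$1/\rho$, where $0<\rho\le1$. Fix linear forms $l_1,\ldots,l_s$ and a subspace
$W\subseteq\cB_I$ with $\dim W<(n-s)^k$. Then, with probability at least
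$1-2^{-J}$, there is a linear functional $\psi$ on $\cB_I$ such that
\begin{itemize}
\item[(a)] $\psi(v)$ depends only on $[v]_k$, and $\psi(e^q)=1$;
\item[(b)] $\psi$ vanishes on $W$ and on the ideal generated by
$l_1,\ldots,l_s$;
\item[(c)] if $\|q\|_1\le d^2$, then $|\psi(v)|\le3(4kd^2/\rho)^k\|v\|_1$ for
all $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose disjoint subsets $I_{j,p}\subseteq I$ of size $n$, for $j\in[J]$ and
$p\in[k]$. If the linear form is random, let $q^{(j)}$ consist of the linear
terms of $q$ whose variable lies in $I_{j,1}\cup\cdots\cup I_{j,k}$. If the
quadratic form is random, let $q^{(j)}$ consist of the quadratic terms of $q$
with one variable in $I_{j,2p-1}$ and the other in $I_{j,2p}$, for some
$p\le k/2$. Condition on $q^{(0)}\coloneqq q-\sum_{j=1}^Jq^{(j)}$.

Let $\pi_j:\cB_I\to(\re^n)^{\otimes k}$ extract the coefficients of the
monomials of degree $k$ that have one variable in each of
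$I_{j,1},\ldots,I_{j,k}$. Then
\[
\pi_j\big(e^{-q^{(0)}}e^q\big)=\pi_j\big(e^{q^{(j)}}\big).
\]
In the linear case, this is the tensor product of the $k$ coefficient vectors of
$q^{(j)}$. In the quadratic case, it is the tensor product of the $k/2$
coefficient matrices of $q^{(j)}$.

Let $U_{j,p}\subseteq\re^n$ be the orthogonal complement of the coefficient
vectors of $l_1,\ldots,l_s$ on $I_{j,p}$. The space
$U_{j,1}\otimes\cdots\otimes U_{j,k}$ has dimension at least $(n-s)^k>\dim W$.
So it contains a tensor $P_j$ that is orthogonal to $\pi_j(e^{-q^{(0)}}W)$ and
whose largest entry in absolute value is $1$. Put
\[
\psi_j(v)\coloneqq\big\langle P_j,\ \pi_j\big(e^{-q^{(0)}}v\big)\big\rangle .
\]
This functional depends only on $[v]_k$ and vanishes on $W$. If $v$ is a
multiple of $l_h$, then $\pi_j(e^{-q^{(0)}}v)$ is a sum of $k$ tensors, and the
$p$th of them has the coefficient vector of $l_h$ on $I_{j,p}$ as its $p$th
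factor. So $\psi_j$ satisfies (b). If $\|q\|_1\le d^2$, then
$|\psi_j(v)|\le3d^{2k}\|v\|_1$ by \eqref{eq:expnorm}.

The number $\psi_j(e^q)$ is the value of a fixed multilinear form at $k$ or
$k/2$ independent random arguments. The form has a coefficient of absolute value
$1$. Substitute the arguments one at a time. Suppose that the current form has a
coefficient of absolute value at least $\tau$. After the next substitution, the
corresponding coefficient has density at most $1/(\tau\rho)$. Hence its absolute
value is at least $\tau\rho/(4k)$, except with probability $1/(2k)$. It follows
that
\[
\Pr\Big(|\psi_j(e^q)|\ge\big(\rho/(4k)\big)^k\Big)\ge\tfrac12 .
\]
These events involve disjoint sets of coefficients for $j=1,\ldots,J$, so they
are independent. One of them occurs with probability at least $1-2^{-J}$, and
then $\psi=\psi_j/\psi_j(e^q)$ has the required properties.
\end{proof}

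From now on we take
\begin{equation}\label{eq:par}
\ell\coloneqq\max\Big\{1,\Big\lceil\frac{\log r}{\log d}\Big\rceil\Big\},\qquad
u=\lfloor\sqrt d\rfloor,\qquad a=4\ell,\qquad b=60\ell .
\end{equation}
Then $m=64\ell$ and $r\le d^\ell\le dr$.

\begin{theorem}\label{thm:regular}
There are absolute constants $d_0$ and $C_1$ with the following property. Let
$d\ge d_0$ and $r\le2^{d^{1/10}}$, and let the pairs $(\mu_i,\sigma_i)$ be
$\rho$-smoothed. Then, with probability at least $1-2^{-d^{1/10}}$, every
completion is $K$-regular for the parameters \eqref{eq:par}, with
$K=(d/\rho)^{C_1\ell}$.
\end{theorem}

\begin{proof}
Let $J=\lceil2d^{1/10}\rceil+1$. For large $d$ we have $\ell\le d^{1/10}$,
$m\le d$, and $\binom{u+k}{k}\le u^k$ for all $k\ge2$. Fix $i$. Condition on all
pairs $(\mu_j,\sigma_j)$ with $j\ne i$. Condition also on $\sigma_i$ in case (i)
of Definition~\ref{def:smooth}, and on $\mu_i$ and $B_i$ in case (ii). The
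images of the $h_j$ and $g_j$ in the square-free algebras do not depend on the
completion. So the two subspaces $W$ below are fixed by this conditioning. A
functional on $\cB_I$ acts on power series through the quotient map.

\emph{The functional $\varphi_i$.} Apply Lemma~\ref{lem:smooth} to the variables
$x$ and the image of $q_i(x,0)$, with $k=a$, $s=u$ and
$n=u+\lceil d^{3/4}\rceil$. There are enough variables, since $knJ=O(d^{0.95})$.
Let $l_1,\ldots,l_u$ be the entries of $B_i^Tx$. Let $W$ be spanned by the
images of $h_j\cdot(B_j^Tx)^\beta$, for $j\ne i$ and $|\beta|\le a$. Then
\[
\dim W<r\,u^{a}\le d^{3\ell}\le(n-s)^k .
\]
With probability at least $1-2^{-J}$, the lemma gives a functional $\varphi_i$
on $\re[x]_a$. For every completion, it satisfies \eqref{eq:condA} by
\eqref{eq:phiF}, and $\|\varphi_i\|\le(d/\rho)^{O(\ell)}$.

\emph{The map $\Lambda_i$.} Apply Lemma~\ref{lem:smooth} to the variables $y$
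and the image of $q_i(0,y)$, with $k=b-2a=52\ell$, $s=0$ and
$n=\lceil d^{1/4}\rceil$. There are enough variables, since $knJ=O(d^{0.45})$.
Let $W$ be spanned by the images of $y^\gamma g_j$, for $j\ne i$ and
$|\gamma|\le6a$. Then
\[
\dim W<r\,u^{6a}\le d^{13\ell}\le n^k .
\]
With probability at least $1-2^{-J}$, we get a functional $\psi_i$ on
$\re[y]_{b-2a}$ such that, for every completion,
$\|\psi_i\|\le(d/\rho)^{O(\ell)}$ and
\begin{equation}\label{eq:psi}
\psi_i(g_i)=1,\qquad\psi_i(p\,g_j)=0\quad\text{for }j\ne i,\ p\in\re[y]_{6a}.
\end{equation}
For $|\gamma|\le2a$, consider the differential operator
\[
\Pi_\gamma\coloneqq\frac1{\gamma!}\sum_{|\beta|\le2a-|\gamma|}
\frac{(-y)^\beta}{\beta!}\,\partial^{\beta+\gamma}.
\]
For $p\in\re[y]_{2a}$, Taylor's formula shows that $\Pi_\gamma p$ is the
constant $(\partial^\gamma p)(0)/\gamma!$. This is the coefficient of $y^\gamma$
in $p$. Given a completion, define for power series $v$
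\[
\Lambda_i(v)\coloneqq\sum_{|\gamma|\le2a}
\psi_i\Big(g_i\,\Pi_\gamma\big(g_i^{-1}v\big)\Big)\,y^\gamma .
\]
The operators $\Pi_\gamma$ have order at most $2a$, and $\psi_i$ reads only
terms of degree at most $b-2a$. Thus $\Lambda_i(v)$ depends only on $[v]_b$, and
$\Lambda_i$ is a map on $\cA$.

Let $p\in\re[y]_{2a}$. Since $\psi_i(g_i)=1$, we have $\Lambda_i(pg_i)=p$. For
$j\ne i$, the series $g_i^{-1}g_j$ is the exponential of a polynomial of degree
at most two. Each derivative and each factor of $y$ in $\Pi_\gamma$ raises the
degree of the polynomial in front of it by at most one. Hence
$g_i\Pi_\gamma(g_i^{-1}pg_j)\in\re[y]_{6a}\,g_j$, and $\Lambda_i(pg_j)=0$ by
\eqref{eq:psi}. This proves \eqref{eq:condB}. Since $m\le d$, each $\Pi_\gamma$
has norm $d^{O(\ell)}$ on $\re[y]_b$. Together with \eqref{eq:expnorm}, this
gives $\|\Lambda_i\|\le(d/\rho)^{O(\ell)}$.

The lemma was applied $2r$ times. The total failure probability is at most
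$2r\,2^{-J}\le2^{-d^{1/10}}$.
\end{proof}

The complete learning algorithm is as follows. It does not need to know $\rho$,
or which parameters were perturbed.

\begin{alg}\label{alg:learn}
(Learning Gaussian mixtures with full covariances.)
\begin{itemize}
\item[Input:] The number $r$ of components and samples $Z_1,\ldots,Z_N\in\re^d$.
\item[Step~1.] Choose $u,a,b$ as in \eqref{eq:par}. Let $\widehat F$ be the
truncation to $\cT$ of $\frac1N\sum_{k=1}^Ne^{t^TZ_k}$.
\item[Step~2.] Run Algorithm~\ref{alg:approx} on $\widehat F$ with
$\eta=N^{-1/4}$.
\item[Output:] The estimates $(\hat\omega_i,\hat\mu_i,\widehat\Sigma_i)$,
$i\in[r]$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:main}
There are absolute constants $d_0$ and $C_2$ with the following property. Let
$d\ge d_0$ and $r\le2^{d^{1/10}}$, let $\ell$ be as in \eqref{eq:par}, and let
the pairs $(\mu_i,\sigma_i)$ be $\rho$-smoothed. With probability at least
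$1-2^{-d^{1/10}}$ over these pairs, the following holds for all
$\omega,\eps,\delta\in(0,1)$ and every completion whose weights are at least
$\omega$. Given
\begin{equation}\label{eq:samples}
N\ge\Big(\frac{(d/\rho)^{\ell}}{\omega\,\eps\,\delta}\Big)^{C_2}
\end{equation}
independent samples, Algorithm~\ref{alg:learn} uses $N^{O(1)}$ operations, and
with probability at least $1-\delta$ its output satisfies
\[
|\hat\omega_i-\omega_i|+\|\hat\mu_i-\mu_i\|+\|\widehat\Sigma_i-\Sigma_i\|\le\eps
\qquad(i\in[r]),
\]
up to a permutation of the components. In particular, if $\rho\ge d^{-\kappa}$,
then $\big(dr/(\omega\eps\delta)\big)^{O(1+\kappa)}$ samples and operations
suffice.
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:regular}. Since $r\le d^\ell$ and
$m=64\ell$, the number $L$ in Theorem~\ref{thm:error} is at most
$(d/\rho)^{O(\ell)}/\omega$.

In each component, every coordinate of $Z$ is Gaussian, with mean in $[-1,1]$
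and variance at most $1$. Its $L^{2m}$ norm is therefore at most $1+\sqrt{2m}$.
By H\"older's inequality, for $|\nu|\le m$,
\[
\E[Z^{2\nu}]\le(1+\sqrt{2m})^{2m}\le(8m)^m .
\]
The estimator $\widehat F$ is unbiased and $\dim\cT\le(d+1)^m$, so
\[
\E\|\widehat F-F\|^2\le\frac{(8m(d+1))^m}{N}\le\frac{d^{O(\ell)}}{N}.
\]
By Markov's inequality, $\|\widehat F-F\|\le\eta=N^{-1/4}$ except with
probability $d^{O(\ell)}N^{-1/2}$. For $C_2$ large, \eqref{eq:samples} makes
this probability at most $\delta/2$. It also gives
$\eta\le\frac12\eps\delta L^{-C}$. Theorem~\ref{thm:error}, with $\delta/2$ in
place of $\delta$, now gives the error bound. Forming $\widehat F$ takes
$Nd^{O(\ell)}$ operations, and Remark~\ref{rem:cost} bounds the rest. The last
claim follows from $(d/\rho)^\ell\le(dr)^{1+\kappa}$.
\end{proof}

\begin{remark}
The moment order $m=64\ell$ is optimal up to a constant factor. There are at
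most $(d+1)^m$ moments of order at most $m$, and the means alone have $rd$
entries. So generic means can be determined by these moments only if
$m\ge\log(rd)/\log(d+1)$.
\end{remark}

\section{Conclusion}
Generating operators extend the method of generating polynomials to Gaussian
mixtures with full covariance matrices. For a regular mixture they cut out the
span of the components, and they lead to commuting matrices whose eigenvectors
give all parameters. Theorem~\ref{thm:generic} proves regularity under the
bounds \eqref{eq:count}, when the means or the covariances are generic.
Theorem~\ref{thm:main} gives polynomial sample size and running time for bounded
smoothed mixtures, when $d$ is large, $r\le2^{d^{1/10}}$, the perturbation has
size $d^{-O(1)}$ and the weights are at least inverse polynomial.

The constants $d_0$ and $C_2$ are large and have not been optimized, and we
report no numerical experiments. Two questions remain open. One is whether full
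covariances allow about $d^{m/2}$ components in polynomial time at order $m$, as
diagonal covariances do. The other is whether smoothed means still suffice when
the off-diagonal covariance entries are chosen after the perturbation.

\end{document}
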